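\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PM}{\mathbb P_M}
\newcommand{\cv}{\mathcal V}
\newcommand{\cg}{\mathcal G}
\newcommand{\ce}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\htheta}{{\widehat\theta}}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcounter{hypo}
\renewcommand{\thehypo}{($\mathcal H$-\arabic{hypo})}
\newenvironment{hypo}{\refstepcounter{hypo}\begin{list}{}{\setlength{\leftmargin}{3.6em}\setlength{\labelwidth}{3em}}\item[\thehypo]}{\end{list}}

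\title{Symmetric regression for Bermudan option pricing:\\ no curse of dimensionality for exchangeable assets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks are preferred to polynomials in the Longstaff Schwartz algorithm because polynomial regression is thought not to scale with the number $d$ of assets. The usual test cases have exchangeable assets and symmetric payoffs, and we prove that for such options it does scale. Consider an exchangeable Black Scholes model, $N$ equally spaced exercise dates and any bounded symmetric payoff. Least squares on symmetric polynomials of the log-prices, with the same $M$ paths at all dates, has expected error at most $M^{-1/2}\exp(O(\sqrt{N\log M}))$, uniformly in $d$. For the call on the maximum, the bound is multiplied by $\exp(O(\sqrt{\log d}))$. For bounded payoffs, a projection variant reaches accuracy $\eps$ with $\eps^{-2}\exp(O(\sqrt{N\log(N/\eps)}))$ paths, which is subexponential in $N$. When $\eps\le\min(1/N,1/50)$, the logarithm of this number is optimal up to a constant factor among estimators that see the payoff only along independent paths. We also prove dimension-free bounds for a fixed number of sectors, for other Markov dynamics under a one-asset spectral condition, and for bounded payoffs with unequal spots or weights of bounded dispersion.

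\medskip
\noindent\textbf{Key words}: Bermudan options, optimal stopping, regression methods, curse of dimensionality, symmetric polynomials.
\end{abstract}

\section{Introduction}

The algorithm of \citet{LS01} prices a Bermudan option by regressing simulated cash flows on functions of the current state. With $d$ assets there are $\binom{d+k}{k}$ monomials of degree at most $k$, so polynomial regression appears to be confined to small $d$. \citet{LL21} replace the polynomials by a neural network and keep one set of $M$ paths for all dates. They prove convergence when first $M$ and then the network size tend to infinity, provided that a non convex problem is solved exactly. From experiments with up to $50$ assets, they conclude that networks scale much better than polynomials. Their work leaves open whether an implementable regression algorithm provably prices these options without a curse of dimensionality.

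Earlier results answer parts of this question. Convergence for linear regression is due to \citet{CLP02}. \citet{Egloff05}, \citet{KKT10} and, for reused paths, \citet{Zanger18} give error bounds. These contain an approximation error, which is then estimated under regularity hypotheses on the continuation values. \citet{Gonon24} proves that, for a fixed number $N$ of dates, there exist deep networks of size polynomial in $d$ and $1/\eps$ that approximate the continuation values within $\eps$. \citet{YW25} prove a dual counterpart. Neither provides a training method guaranteed to find such networks. Nested simulation does give dimension-free guarantees, with bounds that grow at least exponentially in $N$ \citep{SW23} or in $1/\eps$ \citep{GC18}.

In every multi-asset example of \citet{LL21}, and in the symmetric max-call benchmark of \citet{BCJ19}, the assets are exchangeable and the payoff is symmetric. We show that this alone removes the curse of dimensionality for \emph{linear} regression. For a bounded symmetric payoff in an exchangeable Black Scholes model with equally spaced dates, we obtain the following results.
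\begin{enumerate}
\item The Longstaff Schwartz algorithm with symmetric polynomials of the log-prices has error $M^{-1/2}\exp(O(\sqrt{N\log M}))$, uniformly in $d$ (Theorem~\ref{thm:bs}). For fixed $N$, accuracy $\eps$ takes $\eps^{-2-o(1)}$ paths and $d\,\eps^{-2-o(1)}$ further operations.
\item A projection variant needs $\eps^{-2}\exp(O(\sqrt{N\log(N/\eps)}))$ paths (Theorem~\ref{thm:dates}). We know of no earlier bound for these options that is at once dimension-free, polynomial in $1/\eps$ and subexponential in $N$.
\item For $\eps\le\min(1/N,1/50)$, the logarithm of the number of paths needed in the worst case by the best estimator based on independent paths is of exact order $\log(1/\eps)+\sqrt{N\log(1/\eps)}$ (Theorem~\ref{thm:lower}).
\item For fixed $N$, every rate $M^{-1/2+\beta}$, $\beta>0$, remains available uniformly in $d$ when the spots or the basket weights are unequal with bounded dispersion. The basis then comes from a one-dimensional spectral problem (Theorem~\ref{thm:spots}).
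\end{enumerate}
The first result also covers the call on the maximum, at the price of a factor $\exp(O(\sqrt{\log d}))$ due to the size of the payoff. We need no smoothness of the payoff, no uniqueness of the regression and no assumption on ties between payoff and continuation value.

Several ingredients are known. Sorting the prices before regressing is an old practice \citep{LS01,RST22}. \citet{BDOT24} use the partition asymptotics of \citet{HR18} to approximate analytic symmetric functions; see also \citet{Weimar12} and \citet{TW26} for the effect of symmetry on complexity. The Euler product that governs our bounds appears in \citet{EH23} and \citet{HNW24}, and we use an inequality of the latter paper for unequal spots. Our contribution is to show that a single transition of the model places the continuation values of \emph{all} symmetric exercise rules close to one small space, and to derive from this upper and lower bounds for the pricing problem.

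\medskip
Let us set the framework. The exercise dates are $0<T_1<\dots<T_N=T$, with $N\ge2$, and the index $n$ stands for $T_n$, with $T_0=0$. The state is $X_n=(X_n^1,\dots,X_n^d)$, with components in a Polish space. The indices are divided into $J$ sectors $I_1,\dots,I_J$; the exchangeable case is $J=1$. A function of the state is called \emph{symmetric} if it is invariant under the permutations that preserve each sector. We assume the following.
\begin{hypo}\label{h1}
The components $X^1,\dots,X^d$ are independent Markov chains. Within a sector, they have the same transition kernels and the same initial law.
\end{hypo}
\begin{hypo}\label{h2}
The discounted payoffs are $Z_n=\phi_n(X_n)$, where the $\phi_n$ are symmetric Borel functions, and $Z^*=\max_{1\le n\le N}|Z_n|$ is square integrable.
\end{hypo}
Correlated Black Scholes assets fit in this framework, with $X$ the driving Brownian motion. The price is
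\[
U_0=\sup_\tau \E[Z_\tau],
\]
where $\tau$ runs over the stopping times of $X$ with values in $\{1,\dots,N\}$. If exercise at time $0$ is allowed, one takes a maximum with $Z_0$, which does not increase any error.

Section~\ref{sec:prelim} constructs the regression spaces and Section~\ref{sec:algo} defines the algorithm. The general error bounds are proved in Section~\ref{sec:cv}. Section~\ref{sec:bs} applies them to the Black Scholes model and contains the lower bound.

\section{Preliminaries on symmetric functions}
\label{sec:prelim}

Let $\mu_n^a$ be the law of $X_n^i$ for $i\in I_a$, and let $P_n^a:L^2(\mu^a_{n+1})\to L^2(\mu^a_n)$ be the transition operator of this component. Our last assumption concerns one component at a time.
\begin{hypo}\label{h3}
For every sector $a$ and $1\le n\le N-1$, the operator $P_n^a$ is Hilbert--Schmidt, and its restriction to centered functions has norm less than $1$.
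\end{hypo}
Let $1=s^a_{n,0}>s^a_{n,1}\ge s^a_{n,2}\ge\cdots$ be the positive singular values of $P^a_n$. Then
\[
P_n^af=\sum_{j\ge0}s^a_{n,j}\,\langle f,v^a_{n,j}\rangle\, u^a_{n,j},
\]
where $(u^a_{n,j})_j$ and $(v^a_{n,j})_j$ are orthonormal and $u^a_{n,0}=v^a_{n,0}=1$. We fix Borel versions of these functions. For $\beta>0$, set
\begin{equation}\label{eq:Xi}
\Xi(\beta)=\max_{1\le n\le N-1}\ \prod_{a=1}^J\prod_{j\ge1}\frac1{1-(s^a_{n,j})^{2\beta}}\ \in[1,\infty].
\end{equation}
This quantity does not depend on the sizes of the sectors. By~\ref{h3}, $\Xi(1)<\infty$.

We now fix $n$ and omit it from the spectral data. For a multi-index $\alpha=(\alpha_1,\dots,\alpha_d)$, put
\[
s_\alpha=\prod_a\prod_{i\in I_a}s^a_{\alpha_i},\qquad u_\alpha(x)=\prod_a\prod_{i\in I_a}u^a_{\alpha_i}(x^i),
\]
and define $v_\alpha$ in the same way. The permutations that preserve the sectors act on multi-indices. For an orbit $\lambda$, let $s_\lambda$ be the common value of $s_\alpha$ on $\lambda$, and let
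\[
h_\lambda=(\#\lambda)^{-1/2}\sum_{\alpha\in\lambda}u_\alpha .
\]
The functions $h_\lambda$ are symmetric and orthonormal for the law of $X_n$. We write $P_n$ for the transition kernel from $X_n$ to $X_{n+1}$, and $\|\cdot\|$ for the $L^2$ norm under the law of the state at the relevant date.

\begin{lemma}\label{lem:expansion}
Assume~\ref{h1} and~\ref{h3}. There is a set of full measure for the law of $X_n$ on which, simultaneously for all symmetric square integrable $f$,
\[
P_nf(x)=\sum_\lambda s_\lambda\,c_\lambda(f)\,h_\lambda(x),\qquad\text{where}\quad\sum_\lambda c_\lambda(f)^2\le\|f\|^2 .
\]
\end{lemma}

\begin{proof}
For $\mu_n^a$-almost every $y$, we have $\sum_j(s_j^au^a_j(y))^2<\infty$, and the transition law from $y$ has density $\sum_js^a_ju^a_j(y)v^a_j\in L^2(\mu^a_{n+1})$ with respect to $\mu^a_{n+1}$. Indeed, outside one null set, the two measures agree on a countable generating algebra. Let all the components of $x$ have this property. By independence, $P_n(x,\cdot)$ has the square integrable density $\sum_\alpha s_\alpha u_\alpha(x)v_\alpha$ with respect to the law of $X_{n+1}$. Hence $P_nf(x)=\sum_\alpha s_\alpha\langle f,v_\alpha\rangle u_\alpha(x)$, and the series converges absolutely.

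If $f$ is symmetric, $\langle f,v_\alpha\rangle$ is constant on each orbit. We group the terms by orbits and put $c_\lambda(f)=(\#\lambda)^{1/2}\langle f,v_\alpha\rangle$ for any $\alpha\in\lambda$. The bound on the coefficients is Bessel's inequality.
\end{proof}

For a threshold $\eta\in(0,1)$, the regression space at date $n$ and the largest dimension are
\[
\cv_n=\operatorname{span}\{h_\lambda:\ s_\lambda^2\ge\eta\},\qquad K=\max_{1\le n\le N-1}\dim\cv_n .
\]

\begin{lemma}\label{lem:count}
For every $\beta>0$, we have $\sum_\lambda s_\lambda^{2\beta}\le\Xi(\beta)$ and $1\le K\le\Xi(\beta)\,\eta^{-\beta}$.
\end{lemma}

\begin{proof}
An orbit is determined by the multiplicities $\nu_{a,j}=\#\{i\in I_a:\alpha_i=j\}$ for $j\ge1$, and $s_\lambda=\prod_{a,j}(s_j^a)^{\nu_{a,j}}$. The size of a sector enters only through the constraint $\sum_j\nu_{a,j}\le\#I_a$. If we drop these constraints and sum over all finitely supported $\nu$, we obtain the product in~\eqref{eq:Xi}. Each retained orbit contributes at least $\eta^\beta$ to the sum, and the constant function is always retained.
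\end{proof}

\begin{remark}
Take $J=1$. Without symmetry, the corresponding sum is $\sum_\alpha s_\alpha^{2\beta}=(1+\sum_{j\ge1}s_j^{2\beta})^d$. Passing to orbits replaces this exponential by a product that does not depend on $d$.
\end{remark}

\section{The algorithm}
\label{sec:algo}

\subsection{Description of the algorithm}

A family $\theta=(f_1,\dots,f_{N-1})\in\cv_1\times\dots\times\cv_{N-1}$ defines an exercise rule. Its cash flows are
\begin{equation}\label{eq:cash}
\begin{cases}
Y_N^\theta=Z_N,\\
Y_n^\theta=Z_n\ind{Z_n\ge f_n(X_n)}+Y^\theta_{n+1}\ind{Z_n<f_n(X_n)},\quad 1\le n\le N-1,
\end{cases}
\end{equation}
and its value is $U^\theta=\E[Y_1^\theta]\le U_0$. The variable $Y_{n+1}^\theta$ depends on $\theta$ only through $f_{n+1},\dots,f_{N-1}$.

We draw $M\ge4$ independent paths $X^{(1)},\dots,X^{(M)}$ once and for all, and write $\PM$ for the average over these paths. We construct $\htheta=(\widehat f_1,\dots,\widehat f_{N-1})$ backwards in time, using one of two regression steps. The \emph{least squares} step is that of \citet{LS01}, taken over all the paths:
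\begin{equation}\label{eq:ls}
\widehat f_n\in\operatorname*{arg\,min}_{f\in\cv_n}\ \PM\Big[\big(f(X_n)-Y^\htheta_{n+1}\big)^2\Big].
\end{equation}
Any measurable choice of minimizer is allowed. The \emph{projection} step uses the exact Gram matrix, as in \citet{GY04} and \citet{BRS21}:
\begin{equation}\label{eq:proj}
\widehat f_n=\sum_{\lambda:\,s_\lambda^2\ge\eta}\PM\big[h_\lambda(X_n)Y^\htheta_{n+1}\big]\,h_\lambda .
\end{equation}
In both cases, the price estimate is $\widehat U=\PM[Y_1^\htheta]$. We control together the error of this estimate and the loss incurred by using the computed rule on a new path:
\[
\ce=\max\Big(\E|\widehat U-U_0|,\ \E\big[U_0-U^\htheta\big]\Big).
\]

\begin{remark}\label{rem:cost}
No sum over permutations has to be computed. If $\lambda$ has multiplicities $\nu$, then $\sum_{\alpha\in\lambda}u_\alpha(x)$ is the coefficient of $\prod_{a,j}z_{a,j}^{\nu_{a,j}}$ in
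\[
\prod_a\prod_{i\in I_a}\Big(1+\sum_{j\ge1}z_{a,j}u^a_j(x^i)\Big),
\]
and $\#\lambda$ is a product of multinomial coefficients. Lowering a multiplicity increases $s_\lambda$. One can therefore multiply the $d$ factors one at a time and keep only the retained monomials. Given the values $u_j^a(x^i)$, this evaluates the whole basis in $O(dK^2)$ operations.
\end{remark}

\section{Convergence of the algorithm}
\label{sec:cv}

\subsection{Notation}

The continuation value of the rule $\theta$ is
\[
C_n^\theta(x)=\E[Y^\theta_{n+1}\mid X_n=x],
\]
defined through the transition kernels. The residual is $\xi_n^\theta=Y_{n+1}^\theta-C_n^\theta(X_n)$. In $C_n^\htheta$ and $U^\htheta$, the expectation is computed for fixed $\theta$ and then evaluated at $\htheta$. We denote by $\Pi_n$ the orthogonal projection on $\cv_n$ for the law of $X_n$, and we set $\|F\|_M=\PM[F^2]^{1/2}$. The size of the payoff is measured by
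\[
b_M=\E\Big[\max_{1\le m\le M}(Z^{*(m)})^2\Big]^{1/2}.
\]
Thus $b_1\le b_M$, and $b_M\le b$ if the payoffs are bounded by $b$.

\subsection{Symmetric approximations of conditional expectations}

The space $\cv_n$ approximates the continuation values of all the rules at once.

\begin{proposition}\label{prop:approx}
Assume~\ref{h1}--\ref{h3} and let $1\le n\le N-1$. For every $\theta$,
\begin{equation}\label{eq:approxL2}
\|C_n^\theta-\Pi_nC_n^\theta\|\le b_1\sqrt\eta .
\end{equation}
Moreover, there is a function $R_n$ such that, almost everywhere and for all $\beta\in(0,1]$,
\begin{equation}\label{eq:envelope}
\sup_\theta|C_n^\theta-\Pi_nC_n^\theta|\le b_1R_n,\qquad \|R_n\|^2\le\Xi(\beta)\,\eta^{1-\beta}.
\end{equation}
\end{proposition}

\begin{proof}
By the Markov property, $C_n^\theta=P_nW$, where $W(y)=\E[Y^\theta_{n+1}\mid X_{n+1}=y]$. Permuting the components of a path within the sectors changes neither the payoffs nor the decisions in~\eqref{eq:cash}, and it preserves the transition kernels. Hence $W$ is symmetric. Also $\|W\|\le b_1$, since $|Y^\theta_{n+1}|\le Z^*$. By Lemma~\ref{lem:expansion}, outside a null set that does not depend on $\theta$,
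\[
C_n^\theta-\Pi_nC_n^\theta=\sum_{s_\lambda^2<\eta}s_\lambda c_\lambda(W)h_\lambda .
\]
Orthonormality gives~\eqref{eq:approxL2}. The Cauchy--Schwarz inequality gives the first part of~\eqref{eq:envelope}, with $R_n^2=\sum_{s_\lambda^2<\eta}s_\lambda^2h_\lambda^2$. Finally, $\|R_n\|^2=\sum_{s_\lambda^2<\eta}s_\lambda^2\le\eta^{1-\beta}\sum_\lambda s_\lambda^{2\beta}$, and Lemma~\ref{lem:count} applies.
\end{proof}

The next lemma compares $f_n$ with the continuation value of the rule itself. This is why our errors add up over the dates and are not multiplied. It is a pathwise form of the performance difference lemma of \citet{KL02}. Let $\tau$ be an optimal stopping time, and set
\[
e_n^\theta=\ind{\tau=n}-\ind{\tau\ge n}\ind{Z_n\ge f_n(X_n)}\in\{-1,0,1\}.
\]
This variable depends only on the path up to date $n$.

\begin{lemma}\label{lem:perf}
For every $\theta$,
\begin{equation}\label{eq:pathwise}
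Z_\tau-Y_1^\theta\le\sum_{n=1}^{N-1}\Big(|f_n-C_n^\theta|(X_n)-e_n^\theta\,\xi_n^\theta\Big).
\end{equation}
In particular, whatever the initial law of $X$,
\begin{equation}\label{eq:perf}
U_0-U^\theta\le\sum_{n=1}^{N-1}\E\big[|f_n-C_n^\theta|(X_n)\big].
\end{equation}
\end{lemma}

\begin{proof}
The sequence $Z_\tau\ind{\tau<n}+Y_n^\theta\ind{\tau\ge n}$ equals $Y_1^\theta$ for $n=1$ and $Z_\tau$ for $n=N$. By~\eqref{eq:cash}, its increment from $n$ to $n+1$ is $e_n^\theta(Z_n-Y^\theta_{n+1})$. If $e_n^\theta=1$, then $Z_n<f_n(X_n)$. If $e_n^\theta=-1$, then $Z_n\ge f_n(X_n)$. The increment is therefore at most
\[
e_n^\theta\big(f_n(X_n)-Y^\theta_{n+1}\big)=e_n^\theta\,(f_n-C_n^\theta)(X_n)-e_n^\theta\xi_n^\theta .
\]
Summing over $n$ proves~\eqref{eq:pathwise}. The Markov property gives $\E[e_n^\theta\xi_n^\theta]=0$, and~\eqref{eq:perf} follows.
\end{proof}

\subsection{Convergence of the Monte Carlo approximation}

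\subsubsection{Uniform deviations}

Since the paths are reused, the regression targets are dependent, and we need bounds that are uniform in $\theta$. We use the following standard inequality. All our families are Borel in a finite dimensional parameter, so their suprema are universally measurable.

\begin{lemma}\label{lem:max}
Let $\omega_1,\dots,\omega_M$ be independent, and consider a family of $M$-tuples $F=(F_1,\dots,F_M)$ of integrable functions. Assume that, for each realization, the vectors $(F_m(\omega_m))_{m\le M}$ take at most $Q$ values as $F$ varies, and that $M^{-1}\sum_mF_m(\omega_m)^2\le B^2$ for a random variable $B\ge0$. Then
\[
\E\sup_F\Big|\frac1M\sum_{m=1}^M\big(F_m(\omega_m)-\E F_m(\omega_m)\big)\Big|\le\E[B]\sqrt{\frac{8\log(2Q)}M}.
\]
\end{lemma}

\begin{proof}
By symmetrization, the left hand side is at most $2\,\E\sup_F|M^{-1}\sum_m\sigma_mF_m(\omega_m)|$, where the $\sigma_m$ are independent uniform signs. Given the $\omega_m$, the supremum is a maximum of at most $2Q$ centered sub-Gaussian variables with variance factor $B^2/M$. Its mean is at most $B\sqrt{2\log(2Q)/M}$; see \citet[Section~2.5]{BLM13}.
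\end{proof}

As $f$ ranges over a vector space of dimension at most $K$, the sets $\{\phi_n\ge f\}$ form a class of Vapnik--Chervonenkis dimension at most $K$ \citep{WD81}. By Sauer's lemma, at most $(M+1)^K$ patterns of exercise decisions are possible on the sample at a given date. We also recall that the unit sphere of a Euclidean space of dimension at most $K$ has a $1/2$-net with at most $5^K\le(M+1)^K$ points. The norm of a vector of this space is at most twice its largest scalar product with a point of the net.

In each use of Lemma~\ref{lem:max} below, these two counts give $Q\le(M+1)^{K(N-1)}$. Its right hand side is then at most $\E[B]\,\Delta$, where
\[
\Delta=\sqrt{\frac{8NK\log(M+1)}M}.
\]
For instance, with $B=\max_mZ^{*(m)}$,
\begin{equation}\label{eq:unif}
\E|\widehat U-U^\htheta|\le\E\sup_\theta\big|\PM[Y_1^\theta]-U^\theta\big|\le b_M\Delta .
\end{equation}

\subsubsection{Dimension-free error bounds}

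\begin{theorem}\label{thm:ls}
Assume~\ref{h1}--\ref{h3}, and use the least squares step~\eqref{eq:ls} with $\eta=1/M$. Then, for every $\beta\in(0,1]$,
\[
\ce\le10\,b_M\,N^{3/2}\sqrt{\frac{\Xi(\beta)\log(M+1)}{M^{1-\beta}}}.
\]
\end{theorem}

\begin{proof}
Averaging~\eqref{eq:pathwise} over the sample at $\theta=\htheta$ gives
\begin{equation}\label{eq:sample}
\PM[Z_\tau]-\widehat U\le\sum_{n=1}^{N-1}\Big(\|\widehat f_n-C_n^\htheta\|_M+\sup_\theta\big|\PM[e_n^\theta\xi_n^\theta]\big|\Big).
\end{equation}
Fix $n$, and let $\cg_n$ be generated by the $M$ paths up to date $n$. Given $\cg_n$, the continuations of the paths are independent.

\emph{Step 1.} Conditionally on $\cg_n$, apply Lemma~\ref{lem:max} to the values of $e_n^\theta Y_{n+1}^\theta$ on the $M$ paths. Their conditional means are the values of $e_n^\theta C_n^\theta(X_n)$. They are determined by the decisions at the dates $n,\dots,N-1$, and we can take $B=\max_mZ^{*(m)}$. Hence
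\[
\E\sup_\theta\big|\PM[e_n^\theta\xi_n^\theta]\big|\le b_M\Delta .
\]

\emph{Step 2.} Identify a function with the vector of its values on the sample. Let $\widehat\Pi$ be the orthogonal projection of $(\R^M,\|\cdot\|_M)$ on the image of $\cv_n$. Then $\widehat f_n=\widehat\Pi Y^\htheta_{n+1}=\widehat\Pi C_n^\htheta+\widehat\Pi\xi_n^\htheta$. Since $\Pi_nC_n^\htheta$ belongs to $\cv_n$, it follows from~\eqref{eq:envelope} that, almost surely,
\[
\|\widehat f_n-C_n^\htheta\|_M\le\|C_n^\htheta-\Pi_nC_n^\htheta\|_M+\|\widehat\Pi\xi_n^\htheta\|_M
\le b_1\|R_n\|_M+\sup_\theta\|\widehat\Pi\xi_n^\theta\|_M .
\]
By Jensen's inequality, $\E\|R_n\|_M\le\|R_n\|$.

Given $\cg_n$, the range of $\widehat\Pi$ is fixed, and we choose a $1/2$-net of its unit sphere. We apply Lemma~\ref{lem:max} conditionally to the vectors $(w_mY_{n+1}^{\theta,(m)})_m$, with $w$ in the net. They are determined by $w$ and by the decisions at the dates $n+1,\dots,N-1$. As $\|w\|_M=1$, the same $B$ is admissible. This gives $\E\sup_\theta\|\widehat\Pi\xi_n^\theta\|_M\le2b_M\Delta$.

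\emph{Step 3.} Since $\E[\PM[Z_\tau]]=U_0$, the first two steps and~\eqref{eq:sample} yield
\[
\E[U_0-\widehat U]\le(N-1)\,b_M\Big(3\Delta+\sqrt{\Xi(\beta)M^{\beta-1}}\Big).
\]
By~\eqref{eq:unif}, adding $b_M\Delta$ gives a bound on $\E[U_0-U^\htheta]$. Since $U_0-U^\htheta\ge0$, adding $b_M\Delta$ once more gives a bound on $\E|\widehat U-U_0|$. Therefore
\[
\ce\le Nb_M\Big(3\Delta+\sqrt{\Xi(\beta)M^{\beta-1}}\Big).
\]
We conclude with $K\le\Xi(\beta)M^\beta$ and $3\sqrt8+1\le10$.
\end{proof}

For the projection step, the bound~\eqref{eq:approxL2} can replace the envelope~\eqref{eq:envelope}. This allows a much larger threshold $\eta$, which matters when there are many dates.

\begin{theorem}\label{thm:proj}
Assume~\ref{h1}--\ref{h3} and $|\phi_n|\le b$ for all $n$. Use the projection step~\eqref{eq:proj} with any $\eta\in(0,1)$. Then both $\ce$ and $\E\sum_{n=1}^{N-1}\|\widehat f_n-C_n^\htheta\|$ are at most
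\begin{equation}\label{eq:projbound}
bN\bigg(6K\sqrt{\frac{N\log(M+1)}M}+\sqrt\eta\bigg).
\end{equation}
\end{theorem}

\begin{proof}
For $g\in\cv_n$, we have $\langle g,\widehat f_n\rangle=\PM[g(X_n)Y_{n+1}^\htheta]$ and $\langle g,\Pi_nC_n^\theta\rangle=\E[g(X_n)Y^\theta_{n+1}]$. Let $g$ range over a fixed $1/2$-net of the unit sphere of $(\cv_n,\|\cdot\|)$. Then
\[
\|\widehat f_n-\Pi_nC_n^\htheta\|\le2\sup_{g,\theta}\Big|\PM[g(X_n)Y_{n+1}^\theta]-\E[g(X_n)Y_{n+1}^\theta]\Big| .
\]
Each such $g$ satisfies $g^2\le\sum_{s_\lambda^2\ge\eta}h_\lambda^2$. Lemma~\ref{lem:max} thus applies with $B^2=b^2\,\PM[\sum_{s_\lambda^2\ge\eta}h_\lambda(X_n)^2]$, and $\E[B]\le b\sqrt K$. Together with~\eqref{eq:approxL2}, this gives
\[
\E\sum_{n=1}^{N-1}\|\widehat f_n-C_n^\htheta\|\le(N-1)\,b\,\big(2\sqrt K\Delta+\sqrt\eta\big).
\]
By~\eqref{eq:perf}, the same quantity bounds $\E[U_0-U^\htheta]$. By~\eqref{eq:unif}, adding $b\Delta$ bounds $\E|\widehat U-U_0|$. It remains to use $2\sqrt8\le6$.
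\end{proof}

\begin{remark}
Fix $N$ and the dynamics of each sector, and let the payoffs be bounded. If $\Xi(\beta)<\infty$ for all $\beta>0$, Theorem~\ref{thm:ls} gives the rate $M^{-1/2+o(1)}$ uniformly in $d$. Under~\ref{h3} alone, $K\le\Xi(1)/\eta$, and Theorem~\ref{thm:proj} with $\eta=M^{-1/3}$ still gives the uniform rate $M^{-1/6}\sqrt{\log M}$.
\end{remark}

\subsection{Unequal initial values}
\label{sec:unequal}

Suppose now that the components of a sector share their transition kernels but start from different points $x_0^i$. The law of the state is then no longer invariant under permutations. We restore the invariance in the training sample only. In the \emph{resampled model}, the starting point of each component is drawn independently and uniformly from the list of starting points of its sector. This model satisfies~\ref{h1}, and we write $\overline\E$ for its expectation. Let $s^a_{0,j}$ be the singular values of its one-component transition from date $0$ to date $1$, and set
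\[
\Xi_0=\prod_{a=1}^J\prod_{j\ge1}\frac1{1-(s_{0,j}^a)^2}\in[1,\infty].
\]
We use the following result of \citet[Sections~1.2 and~4]{HNW24}.

\begin{lemma}\label{lem:hnw}
Let $Q_1,\dots,Q_r$ be probability measures with average $\overline Q$. Assume that the matrix
\[
A_{il}=\frac1r\int\frac{dQ_i}{d\overline Q}\,\frac{dQ_l}{d\overline Q}\,d\overline Q
\]
has eigenvalues $1=\gamma_1>\gamma_2\ge\dots\ge\gamma_r$. Then the average of $Q_{\sigma(1)}\otimes\dots\otimes Q_{\sigma(r)}$ over all permutations $\sigma$ has a density with respect to $\overline Q^{\otimes r}$ whose second moment is at most $\prod_{i\ge2}(1-\gamma_i)^{-1}$.
\end{lemma}

\begin{theorem}\label{thm:unequal}
Assume that the resampled model satisfies~\ref{h3}, and that the $\phi_n$ are symmetric and bounded by $b$. Compute $\htheta$ by the projection step in the resampled model. Then, in the original model, $\E[U_0-U^\htheta]$ is at most $\sqrt{\Xi_0}$ times~\eqref{eq:projbound}. The average of $Y_1^\htheta$ over $M$ new paths of the original model estimates $U_0$ with an expected error at most this bound plus $b/\sqrt M$.
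\end{theorem}

\begin{proof}
We may assume $\Xi_0<\infty$. In sector $a$, apply Lemma~\ref{lem:hnw} to the laws of the $X_1^i$, $i\in I_a$, in the original model. The matrix $A$ represents $P_0^a(P_0^a)^*$ when the starting points are indexed by $I_a$. Its nonzero eigenvalues are therefore the $(s^a_{0,j})^2$. The sectors are independent, so the symmetrized law of $X_1$ has a density with second moment at most $\Xi_0$ with respect to its law in the resampled model.

Symmetrizing a law does not change the integral of a symmetric function. The Cauchy--Schwarz inequality thus gives, for every symmetric $f\ge0$ and for $n=1$,
\begin{equation}\label{eq:transfer}
\E[f(X_n)]\le\sqrt{\Xi_0}\ \overline\E[f(X_n)^2]^{1/2}.
\end{equation}
For $n>1$, we apply this to the symmetric function $P_1\cdots P_{n-1}f$ and use Jensen's inequality, so~\eqref{eq:transfer} holds for all $n\ge1$.

The function $C_n^\theta$ is the same in the two models, and $|f_n-C_n^\theta|$ is symmetric. The first claim follows from~\eqref{eq:perf} in the original model, from~\eqref{eq:transfer} and from Theorem~\ref{thm:proj}. Given $\htheta$, the average over the new paths has mean $U^\htheta$ and variance at most $b^2/M$, which proves the second claim.
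\end{proof}

\section{Examples in the Black Scholes model}
\label{sec:bs}

Let $T_n=nT/N$, and let the vector of log-prices be
\[
\log S_t=\log S_0+t\,\mathsf m+\Sigma^{1/2}B_t ,
\]
where $B$ is a standard Brownian motion in $\R^d$, $\mathsf m\in\R^d$, and $\Sigma^{1/2}$ is the symmetric positive root of a positive definite matrix. We say that the model \emph{has $J$ sectors} if $S_0$, $\mathsf m$ and $\Sigma$ are invariant under the permutations that preserve $I_1,\dots,I_J$. The correlations within and between the sectors are otherwise arbitrary. Equal spots, volatilities and dividend rates with a constant correlation give $J=1$.

These permutations commute with $\Sigma$, hence with $\Sigma^{1/2}$. A symmetric function of $S_{T_n}$ is thus a symmetric function of $X_n=B_{T_n}$, and $X$ satisfies~\ref{h1}. Operation counts below refer to exact arithmetic and exclude the simulation of the paths and payoffs.

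\subsection{Regression on symmetric polynomials}

\begin{theorem}\label{thm:bs}
Consider a Black Scholes model with $J$ sectors and payoffs satisfying~\ref{h2}. At date $n$, perform least squares on the symmetric polynomials of $\log S_{T_n}$ of degree at most $\log M/\log(1+1/n)$. Then, in every dimension $d$,
\begin{equation}\label{eq:bs}
\ce\le10\,b_M\,N^{3/2}\sqrt{\frac{\log(M+1)}M}\ \exp\bigg(\pi\sqrt{\frac{JN\log M}6}\bigg).
\end{equation}
For fixed $N$ and $J$ and payoffs bounded by $b$, the accuracy $\ce\le b\eps$ is reached with $\eps^{-2-o(1)}$ paths and $d\,\eps^{-2-o(1)}$ operations, where the $o(1)$ terms are uniform in $d$.
\end{theorem}

\begin{proof}
Define the Hermite polynomials by $e^{zx-z^2t/2}=\sum_jH_j(x,t)z^j/j!$. For a real Brownian motion, the processes $H_j(B_t,t)$ are martingales. At time $t>0$ they form an orthogonal basis, with squared norms $j!\,t^j$. Hence~\ref{h3} holds, with
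\[
u_{n,j}=\frac{H_j(\cdot,T_n)}{\sqrt{j!\,T_n^j}},\qquad s_{n,j}^2=\Big(\frac n{n+1}\Big)^j\le e^{-j/N}.
\]
The condition $s_\lambda^2\ge1/M$ is exactly the stated bound on the total degree. The products $u_\alpha$ form a basis of the polynomials, and a polynomial is symmetric if and only if its coefficients are constant on orbits. So $\cv_n$ is the space of symmetric polynomials of that degree in $X_n$, or equivalently in $\log S_{T_n}$.

For $x>0$, we have
\[
-\sum_{j\ge1}\log(1-e^{-jx})=\sum_{l\ge1}\frac1{l(e^{lx}-1)}\le\frac{\pi^2}{6x}.
\]
Taking $x=\beta/N$, and then optimizing over $\beta>0$ in Lemma~\ref{lem:count}, we obtain
\begin{equation}\label{eq:HR}
\Xi(\beta)\le\exp\Big(\frac{\pi^2JN}{6\beta}\Big),\qquad K\le\exp\Big(\pi\sqrt{\tfrac23JN\log(1/\eta)}\Big).
\end{equation}
Let $\beta=\pi\sqrt{JN/(6\log M)}$. If $\beta\le1$, Theorem~\ref{thm:ls} gives~\eqref{eq:bs}. If $\beta>1$, the exponential in~\eqref{eq:bs} exceeds $M$, and the inequality follows from $\ce\le2b_M$.

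For the operation count, let $k\le N\log M$ be the degree. The power sums $\sum_{i\in I_a}(\log S^i_{T_n})^j$, $1\le j\le\#I_a$, freely generate the symmetric polynomials, so their products of degree at most $k$ form a basis of $\cv_n$. This basis is evaluated in $O(dk+K)$ operations, and the whole algorithm takes $O(MN(dk+K^2))$. Finally, $K=M^{o(1)}$ by~\eqref{eq:HR}.
\end{proof}

\subsubsection{Basket puts}

When the interest rate is nonnegative, the geometric basket put and the equally weighted arithmetic basket put are bounded by their strike. For these options, the right hand side of~\eqref{eq:bs} has a bound that depends neither on $d$ nor on the volatility or the correlation.

\subsubsection{A call on the maximum of several assets}

With a nonnegative rate and strike, $Z^*\le\max_{i,n}S^i_{T_n}$. Put $\sigma^2=\max_i\Sigma_{ii}$ and $\bar s=\max_iS_0^ie^{|\mathsf m_i|T}$. Bounding a maximum by a sum of $p$-th powers gives $b_M\le\bar s\,(MNd)^{1/p}e^{p\sigma^2T/2}$ for $p\ge2$. The choice $p=2+\sqrt{2\log(MNd)/(\sigma^2T)}$ yields
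\[
b_M\le\bar s\,\exp\Big(\sigma^2T+\sigma\sqrt{2T\log(MNd)}\Big).
\]
This is the only place where $d$ enters~\eqref{eq:bs}. For fixed $N$, $J$, $T$, $\sigma$ and $\bar s$, accuracy $\eps$ requires at most $\eps^{-2}(d/\eps)^{o(1)}$ paths.

\medskip
These three payoffs cover the multi-asset experiments of \citet{LL21}, who found cubic regression out of reach for $d=50$. Table~\ref{tab:size} shows the effect of symmetry on the size of the basis. Our bounds are worst case bounds over all symmetric payoffs. The degree they prescribe is large and they are not informative at $M=10^5$. We make no claim on the best degree in practice.

\begin{table}[ht]
\centering
\begin{tabular}{c|rr|c}
\hline
degree & all polynomials, $d=10$ & all polynomials, $d=50$ & symmetric, any $d\ge10$\\
\hline
3 & 286 & 23,426 & 7\\
6 & 8,008 & 32,468,436 & 30\\
10 & 184,756 & 75,394,027,566 & 139\\
\hline
\end{tabular}
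\caption{Dimension of the regression space for one sector.}
\label{tab:size}
\end{table}

\subsection{Many exercise dates}

\begin{theorem}\label{thm:dates}
There is an absolute constant $C$ with the following property. Consider a Black Scholes model with $J$ sectors and symmetric payoffs bounded by $b$, and let $\eps\in(0,1]$. The projection step with $\eta=(\eps/2N)^2$ achieves $\ce\le b\eps$ for a number of paths
\[
M\le\eps^{-2}\exp\Big(C\sqrt{JN\log(N/\eps)}\Big).
\]
The number of operations is at most $d$ times this bound.
\end{theorem}

\begin{proof}
Put $x=\sqrt{JN\log(N/\eps)}$, so that $x\ge1$. By~\eqref{eq:HR}, $K\le e^{O(x)}$. The bound~\eqref{eq:projbound} is at most $b\eps$ as soon as $M/\log(M+1)\ge y$, where $y=144N^3K^2\eps^{-2}$. This holds for $M=\lceil3y\log y\rceil$. Since $N$ and $\log(1/\eps)$ are $O(x^2)$, this number is at most $\eps^{-2}e^{O(x)}$. The Hermite polynomials are evaluated by their three-term recurrence, so Remark~\ref{rem:cost} gives a total of $O(dMNK^2)$ operations.
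\end{proof}

We now show that the square root in the exponent cannot be improved. Let $X$ be a standard Brownian motion in $\R^d$, which corresponds to independent assets and $J=1$. A \emph{path estimator} is any measurable, possibly randomized, function of $M$ independent paths and of the payoffs along them. It may use the model, but it cannot evaluate the payoff elsewhere. Both versions of our algorithm are path estimators, whereas nested simulation is not.

Let $M^*(N,\eps)$ be the smallest $M$ such that, for every $d$, some path estimator satisfies $\E|\widehat U-U_0|\le\eps$ for all symmetric Borel payoffs bounded by $1$.

\begin{theorem}\label{thm:lower}
For $N\ge2$ and $0<\eps\le1/50$,
\begin{equation}\label{eq:lower}
M^*(N,\eps)\ge\max\bigg\{\frac1{32\eps^2},\ \frac\eps3\exp\Big(\frac13\sqrt{N\log\frac1{16\eps}}\Big)\bigg\}.
\end{equation}
If moreover $\eps\le1/N$, then $\log M^*(N,\eps)$ lies between two positive absolute constants times
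\[
\log(1/\eps)+\sqrt{N\log(1/\eps)}.
\]
\end{theorem}

\begin{proof}
We construct random payoffs that look like pure noise on the sample, although they can be predicted one date ahead. By scaling, we may take $T_n=n$. Suppose that $M$ paths suffice in every dimension. Put $L=\log(1/(16\eps))$ and $\ell=\lfloor\sqrt{NL}\rfloor\ge1$.

\emph{Step 1: symmetric features.} Define $V\in\R^\ell$ by
\[
V_j=\frac1{\sqrt d}\sum_{i=1}^d\frac{H_j(X_N^i,N)}{\sqrt{j!\,N^j}},\qquad1\le j\le\ell .
\]
Let $V'$ be a conditionally independent copy of $V$ given $X_{N-1}$, and let $V''$ be an independent copy. Put $q=1-1/N$. By the central limit theorem, as $d\to\infty$, $(V,V')$ converges in law to a vector $(G,G')$ made of independent pairs $(G_j,G'_j)$ of standard normal variables with correlation $q^j$. Jensen's inequality gives
\[
\E e^{-|G-G'|^2/2}\ge\exp\Big(-\sum_{j=1}^\ell(1-q^j)\Big)\ge e^{-\ell^2/N}\ge16\eps .
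\]
Likewise, $\E e^{-|V-V''|^2}$ converges to $5^{-\ell/2}$, which is less than $e^{-2\ell/3}$. Since $4\pi<16$, we can fix $d$ such that
\begin{equation}\label{eq:features}
\E e^{-|V-V'|^2/2}\ge4\pi\eps,\qquad\E e^{-|V-V''|^2}\le e^{-2\ell/3}.
\end{equation}

\emph{Step 2: random payoffs.} For $\gamma\ge1$, let $\zeta$ be a continuous centered Gaussian field on $\R^\ell$ with covariance $e^{-\gamma|v-w|^2/2}$, independent of the paths. Set $Z_n=0$ for $n<N$ and $Z_N=\sgn\zeta(V)$. For each realization of $\zeta$, these payoffs are symmetric. The price is $U_0=\E[C^+\mid\zeta]\in[0,1]$, where $C=\E[Z_N\mid X_{N-1},\zeta]$. We may therefore assume that $\widehat U\in[0,1]$.

Write $\E_\gamma$ for the expectation that also integrates over $\zeta$. Then $\E_\gamma[C]=0$, so $\E_\gamma[U_0]=\frac12\E_\gamma|C|$. Sheppard's formula for the signs of a Gaussian pair gives
\[
\E_\gamma[C^2]=\frac2\pi\,\E\arcsin e^{-\gamma|V-V'|^2/2}.
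\]
Since $|C|\le1$, it follows from~\eqref{eq:features} that $\E_1[U_0]\ge\frac12\E_1[C^2]\ge4\eps$. Since $V\neq V'$ almost surely, we also have $\E_\gamma[U_0]\to0$ as $\gamma\to\infty$.

\emph{Step 3: the law of the data.} Given the $M$ paths, the vector $(\zeta(V^{(m)}))_m$ is Gaussian with covariance $I+O$, where $O$ has zero diagonal. Its total variation distance to a standard Gaussian vector is at most $2\|O\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. This is obvious if $\|O\|_F>1/2$. Otherwise, the eigenvalues $o_i$ of $O$ lie in $[-1/2,1/2]$, the relative entropy is $\frac12\sum_i(o_i-\log(1+o_i))\le\frac12\|O\|_F^2$, and Pinsker's inequality applies.

By~\eqref{eq:features}, $\E\|O\|_F\le Me^{-\ell/3}$ for all $\gamma\ge1$. So the law of the data is within $2Me^{-\ell/3}$ of the law in which the final payoffs are uniform signs, independent of each other and of the paths. It follows that $|\E_1[\widehat U]-\E_\gamma[\widehat U]|\le4Me^{-\ell/3}$. On the other hand, $|\E_\gamma[\widehat U]-\E_\gamma[U_0]|\le\eps$ for every $\gamma$. Letting $\gamma\to\infty$, we get
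\[
4\eps\le2\eps+4Me^{-\ell/3}.
\]
Hence $M\ge\frac\eps2e^{\ell/3}\ge\frac\eps3e^{\sqrt{NL}/3}$, which is the second bound in~\eqref{eq:lower}.

\emph{Step 4: the Monte Carlo bound.} Take instead $Z_N=\sgn(\zeta(V)+c)$, with $c$ chosen so that its mean is $p\in\{0,4\eps\}$. As $\gamma\to\infty$, the covariance of the signs at $V$ and $V'$ tends to $0$. So $\E_\gamma[(C-p)^2]\to0$, and $\E_\gamma|U_0-p|\to0$. Also $\|O\|_F\to0$ almost surely, so the data converge in total variation to the paths together with $M$ independent signs of mean $p$.

Under each of the two limit laws, $\E|\widehat U-p|\le\eps$. If $\delta$ is the total variation distance between them, then $2\eps\ge4\eps(1-\delta)$, that is, $\delta\ge1/2$. Their relative entropy is at most $M(4\eps)^2$. Pinsker's inequality gives $1/4\le8M\eps^2$, which completes the proof of~\eqref{eq:lower}.

\emph{Step 5: the order of $\log M^*$.} The first bound in~\eqref{eq:lower} gives $\log M^*\ge\log(1/\eps)$. The second then gives $\frac13\sqrt{NL}\le\log M^*+\log(3/\eps)\le3\log M^*$. As $L\ge\frac14\log(1/\eps)$, this is the lower estimate. The upper estimate is Theorem~\ref{thm:dates}, since $\log(N/\eps)\le2\log(1/\eps)$ when $\eps\le1/N$.
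\end{proof}

\begin{remark}
If the payoffs need not be symmetric, Steps 1 to 3 apply with $V=X_N/\sqrt N$ and $d=\ell=\lfloor NL\rfloor$, because all the correlations then equal $q$. They show that at least $\frac\eps3(16\eps)^{-N/3}$ paths are necessary. For $N>9$, the rate of Theorem~\ref{thm:bs} is therefore impossible without symmetry, for neural networks as for any other path estimator.
\end{remark}

\subsection{Weighted baskets and unequal spots}

We keep the invariance of $\mathsf m$ and $\Sigma$, and let $S_0$ be arbitrary. The state is now $X_n=x_0+B_{T_n}$, with $x_0=\Sigma^{-1/2}\log S_0$. We say that the spots have \emph{dispersion at most $D$} if, in each sector, the $x_0^i$ lie in an interval of length $2D$. For one sector with volatility $\sigma$ and correlation $\rho$,
\[
x_0^i-x_0^l=\frac{\log(S_0^i/S_0^l)}{\sigma\sqrt{1-\rho}} .
\]
A put on $\sum_iw_iS^i$ with positive weights becomes symmetric once $S_0^i$ is replaced by $w_iS_0^i$. The dispersion condition then bounds the ratios between the initial values of the positions.

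\begin{theorem}\label{thm:spots}
Assume that $\mathsf m$ and $\Sigma$ are invariant within $J$ sectors, that the spots have dispersion at most $D$, and that the payoffs are symmetric and bounded by $b$. Use the procedure of Theorem~\ref{thm:unequal} with $\eta=1/M$. For every $\beta>0$, the expected loss of the rule and the expected error of the price are at most $Cb\,M^{-1/2+\beta}$, where $C$ depends only on $\beta$, $D$, $J$, $N$ and $T$.
\end{theorem}

The basis is no longer polynomial. It is built from the singular functions of one-dimensional integral operators, which we regard as given.

\begin{lemma}\label{lem:mixture}
Let $0\le t<t'$. Let $B$ be a real Brownian motion, and let $A$ be independent of $B$ with values in $[-D,D]$. The singular values $1=s_0\ge s_1\ge\cdots$ of the transition operator $P$ from $A+B_t$ to $A+B_{t'}$ satisfy
\[
s_1^2\le1-(1-t/t')e^{-4D^2/t'},\qquad s_j\le c\,\varrho^j,
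\]
where $c<\infty$ and $\varrho<1$ depend only on $D$, $t$ and $t'$.
\end{lemma}

\begin{proof}
Let $Y=f(A+B_{t'})$ have mean $0$ and variance $1$, and put $v=\E[\Var(Y\mid A)]$. The Hermite expansion, applied conditionally on $A$, gives
\[
1-\|Pf\|^2=\E[\Var(Y\mid A,B_t)]\ge(1-t/t')\,v .
\]
Let $g(z)=\E f(z+B_{t'})$. The likelihood ratio between the laws of $z'+B_{t'}$ and $z+B_{t'}$ has variance $e^{(z-z')^2/t'}-1$. For $z,z'\in[-D,D]$, the Cauchy--Schwarz inequality therefore gives
\[
(g(z')-g(z))^2\le(e^{4D^2/t'}-1)\Var f(z+B_{t'}).
\]
Integrating in $z$ and $z'$ yields $1=v+\Var g(A)\le e^{4D^2/t'}v$. This proves the first claim.

For the second, let $\varphi$ be the density of $B_{t'}$. The transition density from any point $x$, divided by $\varphi$, belongs to $L^2(\varphi)$. Parseval's identity and the martingale property give, for bounded $f$,
\begin{equation}\label{eq:mehler}
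Pf(x)=\sum_{j\ge0}\frac{H_j(x,t)}{j!\,t'^{\,j}}\int f(y)H_j(y,t')\varphi(y)\,dy .
\end{equation}
We bound the norm of each rank one term. From $H_j(z+x,t)=\sum_l\binom jlz^lH_{j-l}(x,t)$ we get, for $|z|\le D$ and any $\kappa>0$,
\begin{equation}\label{eq:shift}
\E[H_j(z+B_t,t)^2]=j!\sum_{l=0}^j\binom jl\frac{z^{2l}}{l!}t^{j-l}\le j!\,e^{D^2/\kappa}(t+\kappa)^j .
\end{equation}
Let $\psi(y)=\E\varphi(y-A)$ be the density of $A+B_{t'}$. By convexity,
\[
\frac{\varphi(y)^2}{\psi(y)}\le\E\frac{\varphi(y)^2}{\varphi(y-A)}\le e^{D^2/t'}\,\E\varphi(y+A).
\]
By the Cauchy--Schwarz inequality and~\eqref{eq:shift} at time $t'$, the square of the integral in~\eqref{eq:mehler} is at most $\|f\|^2_{L^2(\psi)}\,j!\,e^{D^2/t'+D^2/\kappa}(t'+\kappa)^j$. The $j$-th term of~\eqref{eq:mehler} thus has operator norm at most
\[
e^{D^2/\kappa+D^2/(2t')}\varrho^j,\qquad\varrho=\frac{\sqrt{(t+\kappa)(t'+\kappa)}}{t'} .
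\]
We choose $\kappa$ small enough that $\varrho<1$. The series then converges in operator norm, and its sum is $P$ because bounded functions are dense. Since $s_j$ is the distance from $P$ to the operators of rank at most $j$, it is bounded by the tail of this geometric series.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spots}]
Up to a translation, each component of the resampled model is of the form treated in Lemma~\ref{lem:mixture}. So~\ref{h3} holds. For every $\beta'>0$,
\[
\prod_{j\ge1}\frac1{1-s_j^{2\beta'}}\le\exp\bigg(\frac{\sum_{j\ge1}s_j^{2\beta'}}{1-s_1^{2\beta'}}\bigg).
\]
Hence $\Xi_0$ and $\Xi(\beta/2)$ are bounded in terms of $\beta$, $D$, $J$, $N$ and $T$. We insert $K\le\Xi(\beta/2)M^{\beta/2}$ and $\eta=1/M$ in Theorem~\ref{thm:unequal}, and absorb the logarithm in a second factor $M^{\beta/2}$.
\end{proof}

\section{Conclusion}

In an exchangeable Black Scholes model with a bounded symmetric payoff, the Longstaff Schwartz algorithm with symmetric polynomials converges almost at the Monte Carlo rate, uniformly in the number of assets. It uses one set of paths and only linear algebra. The difficulty that remains comes from the number of exercise dates, and we have determined its order on the logarithmic scale for path estimators when $\eps\le\min(1/N,1/50)$. As a consequence, good results on exchangeable benchmarks do not by themselves show that non linear regression is needed in high dimension.

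Our bounds depend on the number of sectors. They give no dimension-free guarantee when each asset has its own constant volatility, as in the asymmetric example of \citet{BCJ19}, or when the correlation matrix has no symmetry. We leave these cases open.

\end{document}
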